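\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dH}{d_{\mathcal{H}\Delta\mathcal{H}}}

\title{One Set Suffices: The Divide-and-Contrast Risk Bound\\ via Robust Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Divide and Contrast (DaC), a method of Zhang et al.\ for source-free domain adaptation. The theorem bounds the target risk by pseudo-label disagreement, consistency error, and the divergence between confident and unconfident data. Its original proof distinguishes three kinds of mistakes, partitions the classes in two ways, and draws on four earlier results. We derive the same inequality, with the same constants, by applying one elementary estimate twice. The estimate concerns the points where the model is both locally constant and wrong, and only this set is required to expand. No external result is used. When expansion holds class by class, as the original proof takes it to, one further line reduces the additive term of the bound to the expansion parameter $q$.
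\end{abstract}

\section{Introduction}

In source-free domain adaptation, a trained model must be adapted to unlabeled target data after its training data have been withdrawn. Zhang et al.~\cite{dac} approach this task by separating the target data into a confident, \emph{source-like} part and a \emph{target-specific} remainder. They support their method with an upper bound on the target risk \cite[Theorem 3.2]{dac}.

Their proof joins two lines of argument. The first is \emph{pseudo-label denoising}. Mistakes on the source-like part are sorted into three kinds, the classes are sorted by how well the model fits the pseudo-labels, and two lemmas are built on a denoising lemma of Wei et al.~\cite{wei}. The second is \emph{transfer}. The classes are sorted again, now by consistency error, and the two groups are handled with two lemmas adapted from Liu et al.~\cite{cst} and the adaptation theorem of Ben-David et al.~\cite{bendavid}.

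Our key observation is that a single estimate replaces both lines. For an expanding distribution $Q$,
\[
\text{risk on }Q\ \le\ q+\frac{1+\gamma}{\gamma}\cdot\text{consistency error on }Q .
\]
This holds however large the consistency error is, so there is no reason to sort the classes. On the source-like part the consistency error vanishes. The risk there is then at most $q$, whatever the pseudo-labels are, and the triangle inequality shows that the pseudo-label term of the DaC bound is nonnegative. On the whole target domain, the same estimate bounds the risk by the additive term of the DaC bound. These two facts are the theorem.

Our contributions are: 1) a short, self-contained proof of the DaC bound with its original constants and weaker hypotheses; 2) a smaller additive term, independent of the model, under class-wise expansion; 3) two examples that clarify which hypotheses the bound needs.

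\section{Related Work}

\textbf{Expansion and Self-Training.}
The expansion conditions used here come from Wei et al.~\cite{wei}, and were developed for domain adaptation by Cai et al.~\cite{cai} and Liu et al.~\cite{cst}. The basic step in our lemma, that the boundary of a consistently labeled region consists of non-robust points, belongs to this line of work. It also appears in~\cite{dac}, where it treats the classes with small consistency error. The idea of requiring expansion only of robust mistake sets and related sets is used by Lang et al.~\cite{lang}. We claim neither idea. What we add is that this one step, written as a linear inequality, proves the entire DaC bound.

\textbf{Risk Bounds for Domain Adaptation.}
The $\Hc\Delta\Hc$-divergence and its use in comparing risks, which gives the last line of our proof, are due to Ben-David et al.~\cite{bendavid}. In the source-free setting, Wu et al.~\cite{cto} use a division of the data similar to that of~\cite{dac} and obtain a different bound under an additional density-ratio assumption. We know of no earlier proof of the DaC bound other than the original one.

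\section{Preliminaries and Analysis}

This section fixes the setting of~\cite{dac} and states the results. The proofs are in Appendix~\ref{app:proofs}.

\textbf{Preliminary.}
Let $\D_T$ be the target distribution, and let $\Hc$ be a class of classifiers with values in $[C]=\{1,\dots,C\}$ that contains the true labeling $h^*$. Fix a model $h\in\Hc$, given by $h(x)=\arg\max_c p_c(x)$ for a probability vector $p(x)$, and a pseudo-labeler $h_{pl}$. For a threshold $\tau_c$, the source-like and target-specific parts are
\[
\D_S=\{x\in\D_T:\max_c p_c(x)\ge\tau_c\},\qquad \D_O=\D_T\setminus\D_S .
\]
Their \emph{classes} $\D_{S_i},\D_{O_i}$, and likewise $\D_{T_i}$, are obtained by intersecting with $\{h^*=i\}$. One symbol denotes both a set and the target distribution conditioned on it. Throughout, sets are assumed measurable, and those we condition on have positive mass. The risk on $Q$ is $\epsilon_Q(h)=\PP_Q[h\ne h^*]$, and
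\[
\dH(Q,Q')=2\sup_{f,g\in\Hc}\bigl|\PP_Q[f\ne g]-\PP_{Q'}[f\ne g]\bigr| .
\]

\textbf{Assumptions.}
Each input $x$ has a set $\B(x)$ of transformed inputs. Neighbors are points of one class that share a transformed input:
\[
\N(x)=\{x'\in\D_T: h^*(x')=h^*(x),\ \B(x)\cap\B(x')\ne\emptyset\},\qquad \N(A)=\bigcup_{x\in A}\N(x).
\]
The \emph{non-robust points} and the \emph{robust mistakes} of $h$ in $Q$ are
\[
U_Q=\{x\in Q: h(z)\ne h(x)\text{ for some }z\in\B(x)\},\qquad
E_Q=\{x\in Q\setminus U_Q: h(x)\ne h^*(x)\},
\]
and the consistency error is $\R_Q(h)=\PP_Q[U_Q]$. When proving consistency on $\D_S$, Zhang et al.\ replace $\B(x)$ by $\B(x)\cap\D_S$. We allow either convention on $\D_S$ and its classes, provided $\N$ and $U_Q$ are defined with the same one.

\begin{definition}[Expansion]
Fix $q,\gamma\in(0,1)$. A set $A\subset Q$ \emph{expands in $Q$} if
\[
\PP_Q[A]\le q\qquad\text{or}\qquad \PP_Q[\N(A)\setminus A]\ge\min\{\gamma,\PP_Q[A]\}.
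\]
The \emph{$(q,\gamma)$-constant expansion} of~\cite{dac} asks this of every $A\subset Q$, with the second inequality strict. We call $Q$ \emph{admissible} if the single set $E_Q$ expands in $Q$. In particular, constant expansion implies admissibility.
\end{definition}

\textbf{Theoretical analysis.}
Besides expansion, we use two hypotheses of~\cite{dac}:
\begin{align}
\R_{\D_S}(h)&=0, \tag{H1}\label{H1}\\
\PP_{\D_S}[h\ne h_{pl}]&\le\PP_{\D_T}[h\ne h_{pl}]. \tag{H2}\label{H2}
\end{align}
Hypothesis \eqref{H2} is imposed, in strict form, just after the restatement of the theorem in \cite[Appendix A]{dac}. The further assumption $\epsilon_{\D_S}(h)<\epsilon_{\D_T}(h)$ made there is not needed. Hypothesis \eqref{H1} is the property of the threshold supplied by \cite[Claim 3.1]{dac}. For completeness we reprove that claim, making explicit the condition on $\B$ that its original proof uses.

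\begin{claim}[after \cite{dac}]\label{claim}
Let $p$ be $L$-Lipschitz in the $L_1$ norm, with $L>0$, and let $\|x-z\|_1<r$ for all $z\in\B(x)$. If $\tau_c\ge\frac12+\frac{Lr}4$, then $h(z)=h(x)$ for all $x\in\D_S$ and $z\in\B(x)\cap\D_S$. If $\tau_c\ge\frac12+\frac{Lr}2$, the same holds for all $z\in\B(x)$.
\end{claim}

\begin{remark}
The two cases give \eqref{H1} under the two conventions. The theorem uses only \eqref{H1} itself, so it allows arbitrary sets $\B(x)$.
\end{remark}

\begin{theorem}\label{thm}
Assume \eqref{H1} and \eqref{H2}, and put
\[
K=\frac{\R_{\D_T}(h)\,(1+\gamma)}{\gamma\cdot\min\{q,\gamma\}},\qquad
\lambda'=\min_{f\in\Hc}\{\epsilon_{\D_S}(f)+\epsilon_{\D_O}(f)\}.
\]
Then
\begin{equation}\label{eq:main}
\epsilon_{\D_T}(h)\le\bigl(\PP_{\D_T}[h\ne h_{pl}]-\epsilon_{\D_S}(h_{pl})+q\bigr)K+\max_{i\in[C]}\dH(\D_{S_i},\D_{O_i})+\lambda
\end{equation}
holds
\begin{itemize}
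\item[(a)] with $\lambda=\lambda'+q(1+K)$, if $\D_T$ and $\D_S$ are admissible, or if all their classes are;
\item[(b)] with $\lambda=q$, if all classes of $\D_S$ are admissible.
\end{itemize}
\end{theorem}

\begin{remark}
Part (a) contains the theorem of Zhang et al. Its $\lambda$ is exactly the value given at the end of \cite[Appendix A]{dac}, which depends on $h$ through $K$ although it is called a constant there. Their statement assumes expansion of $\D_T$ and $\D_S$, whereas their proof applies it within each class. Part (a) covers both readings. In the second reading, part (b) gives a smaller $\lambda$ that is a true constant.
\end{remark}

\begin{remark}\label{rem:cap}
Read literally, the constant expansion of~\cite{dac} can never hold, since $A=Q$ does not expand. We make no use of this defect, and this is why we state the theorem for admissible distributions. The usual definitions \cite{cai,cst} restrict $A$ to at most half of each class. Under that restriction, expansion of $Q$ (or of its classes) still gives admissibility of $Q$ (or of its classes) whenever $h$ is correct on more than half of each class of $Q$. The proof in~\cite{dac} likewise applies expansion to the mistakes of $h$. Appendix~\ref{app:examples} shows that neither admissibility nor \eqref{H2} can be dropped.
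\end{remark}

\section{Conclusion}

The DaC risk bound follows from expansion of the robust mistakes and the triangle inequality. The proof also explains the roles of its terms. The pseudo-label term is nonnegative and can be deleted, and the risk is controlled by the consistency error alone in case (a) and by the divergence alone in case (b). A bound in which pseudo-labels do essential work must therefore cover models whose robust mistakes need not expand, as the bounds of \cite{wei,cai} do.

\appendix

\section{Theoretical Details}\label{app:proofs}

We prove the claim, then the one lemma, and then the theorem.

\begin{proof}[Proof of Claim~\ref{claim}]
Suppose $x\in\D_S$, $z\in\B(x)$ and $h(x)=i\ne j=h(z)$. Then
\[
Lr>\|p(x)-p(z)\|_1\ge\bigl(p_i(x)-p_j(x)\bigr)+\bigl(p_j(z)-p_i(z)\bigr).
\]
Each bracket is nonnegative, and is at least $2\tau_c-1$ if its point lies in $\D_S$. Thus $Lr>2\tau_c-1$, and $Lr>4\tau_c-2$ if $z\in\D_S$. These contradict the second and the first threshold condition, respectively.
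\end{proof}

\begin{lemma}\label{lem}
If $Q$ is admissible, or if all its classes are, then
\[
\epsilon_Q(h)\le q+\frac{1+\gamma}{\gamma}\,\R_Q(h).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem}]
The second case follows from the first by averaging over the classes. So let $Q$ be admissible, and write $E=E_Q$ and $U=U_Q$. If $x'\in Q\setminus U$ is a neighbor of $x\in E$, choose $z\in\B(x)\cap\B(x')$. Since neither point is in $U$,
\[
h(x')=h(z)=h(x)\ne h^*(x)=h^*(x'),
\]
so $x'\in E$. Hence $Q\cap(\N(E)\setminus E)\subset U$. As $E$ expands, either $\PP_Q[E]\le q$ or
\[
\R_Q(h)=\PP_Q[U]\ge\min\{\gamma,\PP_Q[E]\}\ge\gamma\,\PP_Q[E].
\]
In both cases $\PP_Q[E]\le q+\R_Q(h)/\gamma$. Every mistake lies in $E\cup U$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
In both parts, Lemma~\ref{lem} for $\D_S$ and \eqref{H1} give $\epsilon_{\D_S}(h)\le q$. By the triangle inequality and \eqref{H2},
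\[
\epsilon_{\D_S}(h_{pl})\le\PP_{\D_S}[h\ne h_{pl}]+\epsilon_{\D_S}(h)\le\PP_{\D_T}[h\ne h_{pl}]+q .
\]
So the first term on the right of \eqref{eq:main} is nonnegative, as are the divergence and $\lambda'$.

For (a), Lemma~\ref{lem} for $\D_T$ gives
\[
\epsilon_{\D_T}(h)\le q+\min\{q,\gamma\}\,K\le q(1+K)\le\lambda .
\]

For (b), Lemma~\ref{lem} and \eqref{H1} give $\epsilon_{\D_{S_i}}(h)\le q$ for every $i$. Taking $(f,g)=(h,h^*)$ in the definition of the divergence gives $\epsilon_{\D_{O_i}}(h)\le q+\frac12\dH(\D_{S_i},\D_{O_i})$. Since $\D_T$ is a mixture of the $\D_{S_i}$ and $\D_{O_i}$,
\[
\epsilon_{\D_T}(h)\le q+\tfrac12\max_{i\in[C]}\dH(\D_{S_i},\D_{O_i}). \qedhere
\]
\end{proof}

\section{Additional Details on the Hypotheses}\label{app:examples}

The following examples support Remark~\ref{rem:cap} and play no part in the proof. Let $\D_T$ be uniform on $(-1,1)\setminus\{0\}$, with $h^*(x)=1$ for $x>0$ and $h^*(x)=2$ otherwise. Let $\B(x)=(x-\frac12,x+\frac12)$ and $q=\gamma=\frac18$. Any two points of one class are neighbors, so in $\D_T$, in $\D_S$ and in their classes, every set occupying at most half of each class expands. In both examples $\D_S=\{x\in\D_T:|x|\ge\frac12\}$, and \eqref{H1} holds by Claim~\ref{claim} with $L=r=\frac12$. We use the larger $\lambda$, that of part (a).

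\textbf{Admissibility.}
Take $p_1(x)=\min\{\frac58+\frac{|x|}4,\frac78\}$ and $\tau_c=\frac34$, so that $h\equiv1$. Let $h_{pl}=h$ and $\Hc=\{h,h^*\}$. Then \eqref{H2} holds and $K=\lambda'=0$. The divergences vanish because $\{h\ne h^*\}$ is a whole class. The right side of \eqref{eq:main} is $\frac18$, but the risk is $\frac12$.

\textbf{Hypothesis \eqref{H2}.}
Take $p_1(x)=\frac12+\frac x4$, clipped to $[\frac18,\frac78]$, and $\tau_c=\frac58$. With ties resolved in favor of class $2$ we have $h=h^*$, so all the distributions are admissible. Let $\Hc=\{h^*\}$, and let $h_{pl}$ be wrong exactly on $\D_S$. Then $\R_{\D_T}(h)=\frac12$ and $K=36$, and the right side of \eqref{eq:main} is $-\frac38\cdot36+\frac{37}8<0$.

\end{document}
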